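\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\title{Existence of a position-dependent proposal covariance that makes the Random Walk Metropolis geometrically ergodic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which targets admit \emph{some} choice of $G(x)$ for which the Metropolis--Hastings method with proposal $\mathcal{N}(x,hG(x)^{-1})$ is geometrically ergodic. We answer this for every planar density proportional to $e^{-U}$ with $U$ a coercive polynomial, assuming only that $G$ is measurable. A suitable $G$ exists if and only if from every point in the tails some straight segment spends a fixed fraction of its length where the density is at least $e$ times larger. When this holds, it is enough to take at each point the covariance of largest determinant that meets a small prescribed acceptance rate. The condition holds for all quartic $U$ and can fail in degree six. For the banana $U=x_1^2+(x_2-x_1^j)^2$ it holds exactly when $j\le 4$. In three dimensions the characterisation is false: we give a target for which every $G$ fails, although tossing a coin between two of them succeeds.
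\end{abstract}

\section{Introduction}

Markov chain Monte Carlo replaces an expectation under a distribution $\pi(\cdot)$ by an average along a Markov chain. The Metropolis--Hastings construction turns almost any proposal into a valid chain, so the difficulty lies in choosing the proposal. A basic test of a choice is whether the chain converges at a \emph{geometric} rate.

The Random Walk Metropolis (RWM) can fail this test even for very light tails. Roberts \& Tweedie \cite{RT96} prove geometric ergodicity for $\pi(x)\propto e^{-U(x)}$ when $U$ is a polynomial with positive definite leading form, and disprove it for $U=x_1^2+x_2^2+x_1^2x_2^2$, whose density has narrowing ridges. For super-exponential targets, Jarner \& Hansen \cite{JH00} show that the matter is decided by whether the acceptance rate stays away from zero. Livingstone \cite{L21} studies the \emph{Position-dependent Random Walk Metropolis} (PDRWM), in which the proposal covariance is $hG(x)^{-1}$, and shows that a well-chosen $G$ restores geometric ergodicity on a narrowing `staircase'.

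The staircase is straight. Along a curved ridge a Gaussian proposal can be turned and stretched, but it cannot be bent. This suggests a question about the whole class of algorithms: for which targets does a successful $G$ exist at all? A negative answer must cover every measurable $G$, including those that attempt long jumps. A positive answer must produce covariances at different points that are compatible in the Hastings ratio.

In this article we settle the question for coercive polynomials $U$ in two variables. We give a necessary and sufficient condition on $U$, and a single rule for choosing $G$ that succeeds whenever any choice does. We then show that the restriction to the plane cannot be removed.

Section \ref{sec:markov} reviews the Markov chain theory that we need, and Section \ref{sec:pdrwm} introduces the proposals. The planar results are in Section \ref{sec:2d}, and higher dimensions are considered in Section \ref{sec:hd}. All proofs are in Appendix \ref{app:proofs}. We write $\pi(x)$ for the density of $\pi(\cdot)$, and $c,C$ for positive constants that may change between occurrences. A statement holds for \emph{remote} $x$ if it holds outside some bounded set.

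The closest earlier work that we know of analyses particular proposals or tuning rules. Beskos et al.\ \cite{BRTP18} obtain diffusion limits on thin ridges and derive a local version of the $0.234$ rule for a scalar step size. The idea of tuning acceptance separately at each point appears there and in the AutoStep method \cite{AS25}, and our rule is a matrix version of it. Power \cite{P26} bounds the acceptance rate of the RWM for steep potentials. State-dependent mixtures of kernels are studied in \cite{MV22}, and randomised step sizes in \cite{GLR26}. Johnson \& Geyer \cite{JG12} obtain geometric ergodicity by a change of variable. We are not aware of a previous characterisation of the targets for which a successful $G$ exists.

\section{Reversible Chains \& Geometric Ergodicity}
\label{sec:markov}

We consider $\pi$-reversible kernels on $\R^d$ of the form
\begin{equation}\label{eq:mh}
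P(x,dy)=P^\circ(x,dy)+r(x)\delta_x(dy),\qquad P^\circ(x,dy)=\alpha(x,y)Q(x,dy),
\end{equation}
where $Q$ is the proposal, $\alpha\in[0,1]$, and $r(x)$ is the probability of rejection. If $Q(x,\cdot)$ has density $q(\cdot|x)$, the Metropolis--Hastings choice is $\alpha(x,y)=1\wedge\{\pi(y)q(x|y)/(\pi(x)q(y|x))\}$. The kernel is \emph{geometrically ergodic} if for some $\rho<1$ we have $\|P^n(x,\cdot)-\pi(\cdot)\|_{TV}=O(\rho^n)$ for $\pi$-almost every $x$.

\begin{Theorem}\label{thm:gap}
(Roberts \& Rosenthal \cite{RR97}, Roberts \& Tweedie \cite{RT01}). A $\pi$-reversible kernel is geometrically ergodic if and only if its operator norm on the mean-zero functions in $L^2(\pi)$ is less than one.
\end{Theorem}

\subsection{Proving and disproving geometric ergodicity}

For $g\in L^2(\pi)$ put
\[
\E_\pm(g)=\frac12\iint\{g(x)\pm g(y)\}^2\,\pi(dx)P^\circ(x,dy).
\]
Then $\langle g,(I-P)g\rangle=\E_-(g)$ and $\langle g,(I+P)g\rangle\ge\E_+(g)$. By Theorem \ref{thm:gap}, geometric ergodicity follows if for all $g$
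\begin{equation}\label{eq:forms}
\E_-(g)\ge c\,\Var_\pi(g),\qquad \E_+(g)\ge c\,\|g\|_2^2,
\end{equation}
and the first of these inequalities is necessary. In particular, if $(X,Y)$ are consecutive states of a stationary geometrically ergodic chain, then
\begin{equation}\label{eq:cond}
\mathbb{P}[Y\notin S\mid X\in S]\ge c\qquad\text{whenever }0<\pi(S)\le 1/2.
\end{equation}
To establish \eqref{eq:forms} we use a one-step form of the familiar flow method (e.g.\ \cite{S92}).

\begin{Lemma}\label{lem:flow}
Suppose there are a ball $\mathcal{C}$ with $\pi(\mathcal C)>0$, an $\varepsilon>0$ and a Markov kernel $M$ such that $P^\circ(x,dy)\ge\varepsilon\pi(dy)$ on $\mathcal C\times\mathcal C$, that $P^\circ(x,\cdot)\ge\varepsilon M(x,\cdot)$ for $x\notin\mathcal C$, and that
\[
\int_{\mathcal C^c}\pi(dx)M(x,\cdot)\le\tfrac12\pi(\cdot).
\]
Then \eqref{eq:forms} holds.
\end{Lemma}

\section{Position-dependent proposals}
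\label{sec:pdrwm}

The PDRWM is the Metropolis--Hastings algorithm with $Q(x,\cdot)=\mathcal{N}(x,hG(x)^{-1})$. We allow $G$ to be any measurable map into the positive definite matrices.

Our negative results in the plane use only one feature of this proposal, namely that it cannot aim at a particular distance along a ray. Define
\[
m_x(S)=\sup_{v\in\R^d}\Leb\{t\in[0,1]:x+tv\in S\},
\]
the largest fraction of a segment from $x$ that can lie in $S$. We call $Q$ \emph{unaimed} if $Q(x,S)\le\kappa\,m_x(S)$ for some $\kappa<\infty$, all $x$ and all Borel $S$. Examples include the following.

\begin{enumerate}
\item \emph{Proposals whose density is non-increasing along each ray from $x$}, such as Gaussian and Student's t proposals centred at $x$ with any scale matrix. These are mixtures of uniform distributions on sets that are star-shaped about $x$. Given its direction, a uniform point of such a set is $x+tv$, where $t\in[0,1]$ has density $d\,t^{d-1}$. So $\kappa=d$ suffices.
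\item \emph{Mixtures of these}, with arbitrary state-dependent weights.
\end{enumerate}

For the positive results we use a specific $G$. With $\xi\sim\mathcal N(0,I)$, let
\[
\bar\alpha(x,\Sigma)=\mathbb{E}\left[1\wedge\frac{\pi(x+\Sigma^{1/2}\xi)}{\pi(x)}\right]
\]
be the acceptance rate at $x$ of the ordinary RWM with covariance $\Sigma$. For $\theta\in(0,1)$ choose
\begin{equation}\label{eq:rule}
G_\theta(x)^{-1}\in\arg\max\{\det\Sigma:\ \bar\alpha(x,\Sigma)\ge\theta\}.
\end{equation}
No Hastings correction appears here, so the problem is solved separately at each $x$. For the targets below $\bar\alpha$ is continuous, equals one at $\Sigma=0$, and tends to zero as $\|\Sigma\|\to\infty$, locally uniformly in $x$. Maximisers therefore exist and can be chosen measurably, and their eigenvalues are bounded away from $0$ and $\infty$ on compact sets. We write $G_\theta$ for any such choice.

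\section{Results in two dimensions}
\label{sec:2d}

The following is in force throughout this section.

\begin{Assumption}\label{ass:poly}
The density is $\pi(x)\propto e^{-U(x)}$ on $\R^2$, where $U$ is a polynomial and $U(x)\to\infty$ as $|x|\to\infty$.
\end{Assumption}

Such a polynomial grows at least as fast as a positive power of $|x|$, so $e^{-U}$ is integrable. The power can be less than one, and there can be several ridges with different widths and curvatures. Define
\[
\ell(x)=m_x\big(\{y:U(y)\le U(x)-1\}\big),\qquad \Gamma=\{x:\partial_2U(x)=0\}.
\]
Our main result is the following.

\begin{Proposition}\label{prop:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some measurable $G$ and some $h>0$, the PDRWM is geometrically ergodic.
\item[(b)] Some reversible kernel \eqref{eq:mh} with an unaimed proposal is geometrically ergodic.
\item[(c)] $\liminf_{|x|\to\infty}\ell(x)>0$.
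\item[(d)] $\liminf_{|x|\to\infty,\ x\in\Gamma}\ell(x)>0$.
\item[(e)] There is a $\theta_0>0$ such that the PDRWM with $G=G_\theta$ is geometrically ergodic for all $\theta\in(0,\theta_0]$ and all $h>0$.
\end{enumerate}
\end{Proposition}

Statement (d) reduces the problem to a calculation along the finitely many unbounded branches of an algebraic curve.

The step from (c) to (e) is the delicate one. Condition (c) supplies one segment at each point, with no thickness and no relation between the segments at different points. An accepted move from $x$ to $y$, however, needs the proposal at $y$ to be able to return to $x$. The proof shows that for remote $x$ and $1\le T\le U(x)$, the steps along which $U$ varies by at most $T$ form a set comparable to an ellipse. It then shows that \eqref{eq:rule} selects comparable ellipses at both ends of enough moves towards higher density.

When the condition fails, the same local picture always appears.

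\begin{Proposition}\label{prop:parabola}
If (c) fails, there are points $|x_n|\to\infty$, invertible matrices $A_n$ and a non-constant polynomial $f$, bounded below, such that
\[
U(x_n+A_nw)-U(x_n)\to f(w_2-w_1^2)\qquad\text{for all }w\in\R^2.
\]
\end{Proposition}

The limit is a parabolic ridge of constant height. Straight steps that stay on it are too short to detect the direction in which the density increases, so a chain confined to it moves diffusively. The next result locates the transition in a family of banana-shaped targets.

\begin{Proposition}\label{prop:banana}
Let $U(x)=x_1^{2a}+(1+x_1^2)^b(x_2-x_1^j)^2$, with integers $a\ge1$, $b\ge0$ and $j\ge2$. A geometrically ergodic PDRWM exists if and only if $b+j\le4a$.
\end{Proposition}

The threshold has a simple explanation. On the crest at $x_1=s$, a horizontal step of order $s^{1-2a}$ is needed to reduce $U$ by one. The corresponding chord leaves the crest by a vertical distance of order $s^{j-4a}$, while the ridge has vertical thickness $s^{-b}$.

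We can also identify the smallest degree at which failure occurs. The degree of $U$ is necessarily even.

\begin{Proposition}\label{prop:degree}
If $U$ has degree at most four, a geometrically ergodic PDRWM exists. For the sextic $U(x)=x_1+(x_2^2-x_1^3)^2$, none exists.
\end{Proposition}

The first statement covers the example of Roberts \& Tweedie and the usual banana \cite{HST99}.

\section{A three-dimensional case study}
\label{sec:hd}

Two consequences of the planar theory hold in higher dimensions.

\begin{Proposition}\label{prop:product}
(i) Suppose that some linear image in $\R^2$ of a target on $\R^d$ satisfies Assumption \ref{ass:poly} and violates (c). Then no reversible kernel \eqref{eq:mh} with an unaimed proposal is geometrically ergodic for that target.

(ii) A finite product of targets satisfying Assumption \ref{ass:poly} admits a geometrically ergodic PDRWM if and only if each factor satisfies (c).
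\end{Proposition}

The full equivalence does not extend, because a curved surface can contain straight lines. For $x\in\R^3$ put
\[
\varrho=(1+x_1^2+x_2^2)^{1/2},\qquad V=x_1^2+x_2^2+(x_1^2-x_2^2)^2,\qquad \zeta=\varrho^{16}(x_3-x_1x_2),
\]
and consider the coercive polynomial
\begin{equation}\label{eq:saddle}
U=\lambda V+\zeta^2,\qquad\lambda>0.
\end{equation}
The density $\pi\propto e^{-U}$ concentrates near the saddle $x_3=x_1x_2$, which is ruled by lines in the directions $(1,0,x_2)$ and $(0,1,x_1)$. Within the saddle it has ridges along $x_1=\pm x_2$, which follow neither ruling.

\begin{Proposition}\label{prop:3d}
For the target \eqref{eq:saddle} no PDRWM is geometrically ergodic. If $\lambda$ is large enough, however, then $\liminf_{|x|\to\infty}\ell(x)>0$, and there are two PDRWM kernels $P_1,P_2$ such that $(P_1+P_2)/2$ is geometrically ergodic.
\end{Proposition}

The mixture travels along a ridge by zigzagging between the two rulings. A single $G$ can point along different rulings at different points, but the Hastings ratio prevents the chain from switching between them quickly.

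\section{Discussion}
\label{sec:discussion}

For planar polynomial potentials, the limits of the PDRWM are set by straight segments. Two practical points follow. First, a change of metric cannot always replace a change of variable. The target with $U=x_1^2+(x_2-x_1^5)^2$ is Gaussian in the coordinates $(x_1,x_2-x_1^5)$, yet no $G$ succeeds in the original coordinates, whether it is built from Hessians, Fisher information or anything else. Second, randomising the covariance does not enlarge the class of targets under Assumption \ref{ass:poly} that can be sampled at a geometric rate, whereas for polynomial potentials in three dimensions it does.

The results are qualitative. We do not estimate the rate or the constant $\theta_0$, which may depend on $U$. Nor do we claim that \eqref{eq:rule} is cheap to solve, although the proof only needs $G_\theta$ up to constant factors in the positive definite order. A full characterisation for $d\ge3$ remains open, and by Proposition \ref{prop:3d} it will differ between single covariances and mixtures.

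\appendix
\section{Proofs}
\label{app:proofs}

Facts (F1)--(F6) are listed in Appendix \ref{app:facts}. We write $\D$ for the closed unit disc.

\begin{proof}[Proof of Lemma \ref{lem:flow}]
The triangle inequality in $L^2$ of the measure $\mathbb I_{\mathcal C^c}(x)\pi(dx)M(x,dy)$ gives
\[
\|g\mathbb I_{\mathcal C^c}\|_2\le\{2\E_\pm(g)/\varepsilon\}^{1/2}+\|g\|_2/\sqrt2 .
\]
Hence $\|g\|_2^2\le C\{\|g\mathbb I_{\mathcal C}\|_2^2+\E_\pm(g)\}$. We also have
\[
\E_\pm(g)\ge\varepsilon\Big\{\pi(\mathcal C)\|g\mathbb I_{\mathcal C}\|_2^2\pm\Big(\int_{\mathcal C}g\,d\pi\Big)^2\Big\}.
\]
This proves the bound on $\E_+$. For $\E_-$, first subtract a constant so that $\int_{\mathcal C}g\,d\pi=0$.
\end{proof}

\subsection{Rescaling the potential in the tails}

Until the proof of Proposition \ref{prop:product} we work under Assumption \ref{ass:poly}. Let $k=\deg U$, and add a constant so that $U\ge1$. For $\delta\in(0,1)$ define
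\begin{align*}
\omega(x,v)&=\max_{|t|\le1}|U(x+tv)-U(x)|,\\
H_\delta(x)&=\max\{U(x)-U(x+v):\ v\in\R^2,\ U(x)-U(x+v)\ge\delta\,\omega(x,v)\},\\
N_\delta(x)&=\{y:\ |U(y)-U(x)|<\delta\,\omega(x,y-x)\}.
\end{align*}
Thus $H_\delta(x)$ is the largest drop in $U$ along a segment on which the oscillation is at most $1/\delta$ times that drop. The maximum is over a compact set containing $v=0$, so $0\le H_\delta(x)<U(x)$. It is semialgebraic in $(\delta,x)$ and non-increasing in $\delta$.

Since $\omega(x,tv)\le\omega(x,v)$ for $t\in[0,1]$, (F2) gives
\begin{equation}\label{eq:N}
m_x(N_\delta(x))\le C\delta^{1/k}.
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:up}
y\notin N_\delta(x)\ \text{ and }\ \delta\,\omega(x,y-x)>H_\delta(x)\quad\Longrightarrow\quad U(y)\ge U(x)+\delta\,\omega(x,y-x).
\end{equation}
Also, with constants depending only on $k$,
\begin{equation}\label{eq:Hl}
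H_\delta(x)<1\ \Longrightarrow\ \ell(x)\le C\delta^{1/k},\qquad\quad H_\delta(x)\ge2\ \Longrightarrow\ \ell(x)\ge c\delta.
\end{equation}
In the first case $\{U\le U(x)-1\}\subset N_\delta(x)$. In the second, (F1) bounds the derivative of $t\mapsto U(x+tv)$ on $[0,1]$ by $CH_\delta(x)/\delta$ for a maximising $v$.

For $T>0$, let $A(x,T)$ maximise $|\det A|$ subject to $|U(x+Az)-U(x)|\le T$ for all $z\in\D$. A maximiser exists and is invertible. By the singular value decomposition and (F3), we may take $A(x,T)=\mathsf O\mathsf D$, with $\mathsf O$ a rotation and $\mathsf D$ positive diagonal, both semialgebraic in $(x,T)$. Put
\[
p_{x,T}(z)=\{U(x+A(x,T)z)-U(x)\}/T,
\]
so that $p_{x,T}(0)=0$ and $\max_\D|p_{x,T}|=1$.

A \emph{blow-up} is a sequence $(x_n,T_n)$ with $|x_n|\to\infty$ and $1\le T_n\le U(x_n)$, such that $p_n=p_{x_n,T_n}$ converges to a polynomial $p$. Convergence can always be arranged by passing to a subsequence. We write $A_n=A(x_n,T_n)$. We call $p$ \emph{parabolic} if $p=f(w_2-w_1^2)$ in some linear coordinates $w$, with $f$ a non-constant polynomial. A parabolic $p$ is non-constant on every line.

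Limiting polynomials of this general kind are used by Helffer \& Nier \cite{HN05} for Witten Laplacians. The proof below extracts a one-parameter symmetry from an unbounded semialgebraic curve, an idea due to Peterzil \& Steinhorn \cite{PS99}.

\begin{Lemma}\label{lem:limit}
Let $p$ be the limit of a blow-up.
\begin{enumerate}
\item[(i)] $p$ is not constant on any line through the origin.
\item[(ii)] If $T_n/U(x_n)\to0$, and either $p$ is bounded below or $\nabla p(0)=0$, then $p$ is parabolic.
\end{enumerate}
\end{Lemma}

\begin{proof}
We first note that $p$ is not a function of a single linear form. Otherwise, contracting one direction and stretching the direction in which $p$ is constant gives a matrix $B$ with $\det B=2$ and $\max_\D|p\circ B|\le1/2$. For large $n$ the matrix $A_nB$ would contradict the maximality of $A_n$.

By (F3) there is a semialgebraic curve $(x(s),T(s))$, $s\ge1$, with $|x(s)|\ge s$ and $1\le T(s)\le U(x(s))$, along which $p_s=p_{x(s),T(s)}$ satisfies $\max_\D|p_s-p|\le1/s$. In case (ii) we also require $T(s)\le U(x(s))/s$. Write $u(s)=U(x(s))$ and $A(s)=A(x(s),T(s))$. Differentiating $Tp_s(z)+u=U(x+Az)$ for large $s$ gives
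\begin{equation}\label{eq:diff}
W_s\cdot\nabla p_s=\partial_sp_s+\frac{T'}{T}p_s+\frac{u'}{T},\qquad W_s(z)=A^{-1}x'+A^{-1}A'z .
\end{equation}
Let $\Lambda_s$ be the Euclidean norm of the coefficients of the affine vector field $W_s$. By (F4) we have $\partial_sp_s=o(1/s)$, $T'/T=O(1/s)$ and $u'\ge cu/s$. Setting $z=0$ in \eqref{eq:diff} therefore gives
\begin{equation}\label{eq:speed}
C\Lambda_s\ge\frac{u'}{T}\ge\frac{cu}{sT}\ge\frac cs .
\end{equation}
Divide \eqref{eq:diff} by $\Lambda_s$ and let $s\to\infty$ along a subsequence. We obtain a non-zero affine vector field $W$ with
\[
W\cdot\nabla p=\beta_1p+\beta_0,\qquad \beta_1=\lim\frac{T'}{T\Lambda_s},\quad\beta_0=\lim\frac{u'}{T\Lambda_s}.
\]

Suppose $\beta_0\ne0$ and that $p$ vanishes on a line. The flow of $W$ at time $t$ maps it to a line on which $p$ has the constant value $y(t)$, where $y'=\beta_1y+\beta_0$ and $y(0)=0$. These values are distinct, so the lines are disjoint and hence parallel. A polynomial that is constant on each of infinitely many parallel lines is a function of one linear form, which was excluded. So (i) holds in this case.

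Suppose $\beta_0=0$. By \eqref{eq:speed}, $s\Lambda_s\to\infty$, so $\beta_1=0$ and $W\cdot\nabla p=0$. Now
\[
A^{-1}A'=\mathsf D^{-1}(\mathsf O^T\mathsf O')\mathsf D+\mathsf D^{-1}\mathsf D',
\]
where $\mathsf O^T\mathsf O'$ is skew-symmetric, $\mathsf D^{-1}\mathsf D'$ is diagonal, and both are $O(1/s)$. So the diagonal entries of $A^{-1}A'$ are $O(1/s)$, and the product of its off-diagonal entries is $O(1/s^2)$. The linear part of $W$ therefore has zero trace and determinant, and in suitable linear coordinates $W=(a,\,bz_1+b')$. If $ab=0$ then $p$ is a function of one linear form, so $ab\neq0$. In the coordinates $w_1=z_1$, $w_2=2(az_2-b'z_1)/b$ we have $W=a(1,2w_1)$. Hence $p$ is parabolic, and (i) holds again.

In case (ii), \eqref{eq:speed} gives $s\Lambda_s\to\infty$ directly, so $W\cdot\nabla p=\beta_0$. If $\beta_0\neq0$ then $p$ has no critical point and is unbounded below along the flow of $W$. So $\beta_0=0$ and $p$ is parabolic.
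\end{proof}

By (i) and compactness, $\omega(x,A(x,T)z)\ge cT$ for remote $x$, $1\le T\le U(x)$ and $|z|=1$. With (F1) this gives, for the same $x$ and $T$ and all $z$,
\begin{equation}\label{eq:ellipse}
c\min(|z|,|z|^k)\le\frac{\omega(x,A(x,T)z)}{T}\le C\max(|z|,|z|^k).
\end{equation}

\begin{Lemma}\label{lem:near}
Consider a blow-up, let $z_n\to z$, and put $y_n=x_n+A_nz_n$.
\begin{enumerate}
\item[(i)] If $H_\delta(x_n)/T_n\to\infty$ then $H_{\delta/2}(y_n)/T_n\to\infty$. If $H_\delta(y_n)/T_n\to\infty$ then $H_{\delta/2}(x_n)/T_n\to\infty$.
\item[(ii)] If the restriction of $p$ to some line through $z$ does not have a local minimum at $z$, then $\liminf H_{1/2}(y_n)/T_n>0$.
\item[(iii)] If $p$ is parabolic and bounded below, and $H_\delta(y_n)=O(T_n)$, then $\limsup H_\delta(y_n)/T_n\le p(z)-\min p$.
\item[(iv)] If $p$ is parabolic and has a local minimum at $z$, then along a subsequence the $z_n$ can be chosen so that $y_n\in\Gamma$.
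\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Both $\omega(x_n,y_n-x_n)$ and $\omega(y_n,x_n-y_n)$ are $O(T_n)$. We use only this and $T_n\ge1$, so it suffices to prove the first statement. Let $S_n=H_\delta(x_n)$, attained at $v_n$. As $U(x_n)>S_n\to\infty$, \eqref{eq:ellipse} applies at $(x_n,S_n)$. It shows that $A(x_n,S_n)^{-1}v_n$ is bounded and that $A(x_n,S_n)^{-1}(y_n-x_n)\to0$. By (F1), $U(y_n+tv_n)-U(x_n+tv_n)=o(S_n)$ uniformly for $|t|\le1$. Using $v_n$ at $y_n$ gives $H_{\delta/2}(y_n)\ge S_n/2$ for large $n$.

(ii) Choose a direction $\nu$ such that the lowest order term of $p(z+t\nu)-p(z)$ is negative for $t>0$. For small $t$, the vector $v=t\nu$ satisfies $p(z)-p(z+v)>\frac12\max_{|t'|\le1}|p(z+t'v)-p(z)|>0$. Now use $A_nv$ at $y_n$.

(iii) As $p$ is non-constant on every line, $\omega(y_n,A_n\nu)\ge cT_n$ for all unit $\nu$ and large $n$. If $v_n$ attains $H_\delta(y_n)$ then $\omega(y_n,v_n)=O(T_n)$, so $A_n^{-1}v_n$ is bounded by (F1). The claim follows from locally uniform convergence of $p_n$.

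(iv) Let $\nu_n$ be the unit vector along $A_n^{-1}(0,1)^T$, and pass to a subsequence with $\nu_n\to\nu$. The non-constant polynomial $t\mapsto p(z+t\nu)$ has a strict local minimum at $0$. So $t\mapsto p_n(z+t\nu_n)$ has a critical point $t_n\to0$, and we take $z_n=z+t_n\nu_n$.
\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Proposition \ref{prop:parabola}]
Take a blow-up with $T_n=1$ and $\ell(x_n)\to0$. If $p(z)<-1$ for some $z$, the segments with $v=A_nz$ would keep $\ell(x_n)$ away from zero. So $p\ge-1$, and $p$ is parabolic by Lemma \ref{lem:limit}(ii). The linear change of coordinates can be absorbed into $A_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}, first part]
The implications (e)$\Rightarrow$(a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate. Suppose that (c) fails. We show that (d) and (b) fail.

Take the blow-up from the previous proof, with $p=f(w_2-w_1^2)\ge-1$. By \eqref{eq:Hl}, for each $\delta$ we have $H_\delta(x_n)<2$ for large $n$. Parts (i) and (iii) of Lemma \ref{lem:near} then give
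\begin{equation}\label{eq:shallow}
\limsup_n H_\delta(x_n+A_nz_n)\le p(z)-\min p\qquad\text{for every $\delta$, whenever }z_n\to z .
\end{equation}
Applying Lemma \ref{lem:near}(iv) at a minimiser of $p$ gives $y_n\in\Gamma$ with $|y_n|\to\infty$ and $H_\delta(y_n)\to0$ for every $\delta$. By \eqref{eq:Hl}, $\ell(y_n)\to0$, so (d) fails.

Now let $(X,Y)$ be a stationary transition of a kernel with an unaimed proposal. We use only that $X$ and $Y$ have law $\pi$ and that, by \eqref{eq:N} and since $x\notin N_\delta(x)$,
\begin{equation}\label{eq:pair}
\mathbb P[Y\in N_\delta(X)\mid X]\le C\kappa\delta^{1/k}.
\end{equation}
For each $n$, describe the point $x_n+A_nz$ by the coordinates $w$ of $z$. Then $\pi$ is a multiple of $\mu_n(dw)=e^{-p_n}dw$. Put
\[
b(w)=w_2-w_1^2,\qquad S(L,B)=\{w:|w_1|\le L,\ |b(w)|\le B\},\qquad Z=\int_\R e^{-f}<\infty .
\]
The set $S(L,B)$ has area $4LB$, and $\mu_n(S(L,B))\to2L\int_{-B}^Be^{-f}$.

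Fix $\epsilon\in(0,1/2)$. Choose $B$ with $\int_{-B}^Be^{-f}\ge(1-\epsilon)Z$, and $\delta$ so that the right side of \eqref{eq:pair} is at most $\epsilon$. Let $S=S(L,B)$, where $L\ge1$ is chosen below. Write a move from $w\in S$ as $w'=w+(u_1,u_2+2w_1u_1)$ with $u\in\R^2$. Along it,
\begin{equation}\label{eq:b}
b(w+t(w'-w))=b(w)+tu_2-t^2u_1^2 .
\end{equation}
So for $|u|=1$ the oscillation of $p$ over $|t|\le1$ has a positive lower bound that does not depend on $L$. By (F1) and \eqref{eq:shallow} there are constants $c_1,C_1$, independent of $L$, such that for each $L$, all large $n$ and all $w\in S$,
\[
\omega(w,w'-w)\ge c_1|u|\ \text{ when }|u|\ge1,\qquad H_\delta(w)\le C_1,\qquad p_n(w)\ge-2 .
\]

Let $R>\max\{1,C_1/(c_1\delta)\}$. By \eqref{eq:up}, a move with $|u|>R$ and $w'\notin N_\delta(w)$ has $p_n(w')\ge c_1\delta|u|-2$. By \eqref{eq:b} it ends in $S(L+i,B+i+i^2)$, where $i=\lceil|u|\rceil$. The end points of all such moves therefore lie in a set of $\mu_n$-measure at most
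\[
\sum_{i>R}4(L+i)(B+i+i^2)\,e^{2-c_1\delta(i-1)} .
\]
Choose $R$ so that this is at most $\epsilon LZ$ for every $L\ge1$, and then set $L=R/\epsilon$. Moves with $|u|\le R$ that leave $S$ end in $S(L+R,B+R+R^2)\setminus S$. The limiting measure of this set is at most $2RZ+2\epsilon LZ=4\epsilon LZ$. Since $Y$ has law $\pi$ and $\lim\mu_n(S)\ge LZ$, we conclude that
\[
\limsup_n\mathbb P[Y\notin S\mid X\in S]\le\epsilon+\epsilon+4\epsilon .
\]
On $S$ we have $U\ge U(x_n)-2$, so $\pi(S)\to0$ as $n\to\infty$. As $\epsilon$ is arbitrary, \eqref{eq:cond} fails, and hence so does (b).
\end{proof}

\subsection{Sufficiency}

Here we assume (c). By \eqref{eq:Hl} there is a $\delta_1$ with $H_{\delta_1}(x)\ge1$ for remote $x$. We first show that for small $\delta$ the order of magnitude of $H_\delta$ no longer depends on $\delta$.

\begin{Lemma}\label{lem:stable}
There is a $\delta_0\le\min(\delta_1,1/2)$ such that, for each $\delta\in(0,1)$, the ratio $H_\delta(x)/H_{\delta_0}(x)$ is bounded for remote $x$.
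\end{Lemma}

\begin{proof}
By (F5), the remote part of $\Gamma$ consists of finitely many arcs $\gamma(s)$. On each, for $\delta\le\delta_1$, $H_\delta(\gamma(s))$ is asymptotic to a multiple of a power of $s$. The exponent is monotone in $\delta$ and takes finitely many values by (F4). So there is a $\delta_2\le\delta_1$ such that each $H_\delta/H_{\delta_2}$ is bounded at remote points of $\Gamma$. Put $\delta_0=\delta_2/2$.

Suppose $|x_n|\to\infty$ and $H_\delta(x_n)/H_{\delta_0}(x_n)\to\infty$. Let $T_n=\{H_\delta(x_n)H_{\delta_0}(x_n)\}^{1/2}$ and pass to a blow-up. Then
\[
H_{\delta_0}(x_n)/T_n\to0,\qquad H_\delta(x_n)/T_n\to\infty,\qquad T_n/U(x_n)\to0 .
\]
By Lemma \ref{lem:near}(ii), $p$ has a local minimum at $0$ along every line, so $\nabla p(0)=0$. By Lemma \ref{lem:limit}(ii), $p=f(w_2-w_1^2)$. The line $w_1=0$ shows that $f$, and hence $p$, has a local minimum at $0$.

Lemma \ref{lem:near}(iv) now supplies points $y_n\in\Gamma$, and Lemma \ref{lem:near}(i) gives $H_{\delta/2}(y_n)/T_n\to\infty$. In particular $|y_n|\to\infty$, so $H_{\delta_2}(y_n)/T_n\to\infty$ by the choice of $\delta_2$. A second use of Lemma \ref{lem:near}(i) gives $H_{\delta_0}(x_n)/T_n\to\infty$, a contradiction.
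\end{proof}

Write $H=H_{\delta_0}$. Put $A(x)=A(x,H(x))$ outside a large disc, and $A(x)=I$ inside it.

\begin{Lemma}\label{lem:land}
For each $K>0$ there is an $\eta\in(0,1)$ with the following property. For every remote $x$ there is a disc $D_x\subset\eta^{-1}\D$ of radius $\eta$ such that all $y\in E_x:=x+A(x)D_x$ satisfy
\[
U(y)\le U(x)-K,\qquad\|A(x)^{-1}A(y)\|\le\eta^{-1},\qquad\|A(y)^{-1}A(x)\|\le\eta^{-1}.
\]
\end{Lemma}

\begin{proof}
Otherwise there is a blow-up with $T_n=H(x_n)$ such that no disc works at $x_n$ for $\eta=1/n$. We may assume that $T_n$ is bounded or tends to infinity. By Lemma \ref{lem:near}(i) and Lemma \ref{lem:stable},
\begin{equation}\label{eq:Hupper}
H(x_n+A_nz_n)=O(T_n)\qquad\text{for every bounded sequence }z_n .
\end{equation}

If $T_n\to\infty$, let $v_n$ attain $H(x_n)$. Then $A_n^{-1}v_n$ is bounded by \eqref{eq:ellipse}, so $p$ takes the value $-1$. Choose a closed disc $D$ on which $-1/3<p<0$ and $\nabla p\ne0$.

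If $T_n$ is bounded, then $p$ is unbounded below. Otherwise it would be parabolic by Lemma \ref{lem:limit}(ii). At a minimiser $z$, \eqref{eq:Hupper} and Lemma \ref{lem:near}(iii) would then give $H(x_n+A_nz)\to0$, although these points tend to infinity and so have $H\ge1$. Choose a closed disc $D$ on which $p<-K$ and $\nabla p\neq0$.

In both cases $U(x_n)/2\le U\le U(x_n)-K$ on $x_n+A_nD$ for large $n$. Take any $y_n\in x_n+A_nD$. Then $|y_n|\to\infty$, and $H(y_n)\asymp T_n$ by \eqref{eq:Hupper} and Lemma \ref{lem:near}(ii). By (F1), $\omega(y_n,A_n\nu)=O(T_n)=O(H(y_n))$ uniformly over unit $\nu$. So \eqref{eq:ellipse}, applied at $y_n$, shows that $A(y_n)^{-1}A(x_n)$ is bounded. In particular $A(y_n)^{-1}(x_n-y_n)$ is bounded, and the same argument with the two points exchanged bounds $A(x_n)^{-1}A(y_n)$.

As the $y_n$ were arbitrary, these bounds are uniform over $D$. A disc of radius $1/n$ inside $D$ therefore works for large $n$, a contradiction.
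\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}, second part]
It remains to prove (c)$\Rightarrow$(e). We first show that for small $\theta$ and remote $x$
\begin{equation}\label{eq:compare}
c\,A(x)A(x)^T\le G_\theta(x)^{-1}\le C\,A(x)A(x)^T ,
\end{equation}
with constants that may depend on $\theta$.

By \eqref{eq:ellipse}, $p_{x,H(x)}$ equals $-1$ at a point of bounded norm. By (F1) it is negative on a disc of fixed radius about that point. Hence $\bar\alpha(x,A(x)A(x)^T)\ge\theta_0$ for some $\theta_0\in(0,1)$ and all remote $x$. For $\theta\le\theta_0$ it follows that $\Sigma=G_\theta(x)^{-1}$ satisfies $\det\Sigma\ge(\det A(x))^2$.

Let $Y\sim\mathcal N(x,\Sigma)$. By \eqref{eq:N} we can choose $\delta$, independently of $x$, with $\mathbb P[Y\in N_\delta(x)]\le\theta/3$. Put $R=\max\{H_\delta(x),\log(3/\theta)\}/\delta$, so that $R\le CH(x)$ by Lemma \ref{lem:stable}. If $Y\notin N_\delta(x)$ and $\omega(x,Y-x)>R$, then $\pi(Y)/\pi(x)\le\theta/3$ by \eqref{eq:up}. Since $\bar\alpha(x,\Sigma)\ge\theta$, we must have $\mathbb P[\omega(x,Y-x)\le R]\ge\theta/3$. By \eqref{eq:ellipse}, the centred Gaussian vector $A(x)^{-1}(Y-x)$ then lies in a fixed disc with probability at least $\theta/3$. Its covariance is therefore bounded, and has determinant at least one. This proves \eqref{eq:compare}.

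By (F3), the pairs $(K,\eta)$ for which the conclusion of Lemma \ref{lem:land} holds form a semialgebraic set. We can thus take $\eta$ to be a semialgebraic function of $K$, which by (F4) decays at most polynomially. Fix $K$ with $e^{-K}\eta^{-8}\le1/2$. Choose $D_x$ semialgebraically, let $M(x,\cdot)$ be uniform on $E_x$, and let $\mathcal C$ be a disc outside which Lemma \ref{lem:land} and \eqref{eq:compare} apply.

If $y\in E_x$, then $x\in y+\eta^{-2}A(y)\D$ and $\Leb(E_x)\ge\eta^4\Leb(A(y)\D)$. So for every $y$
\begin{equation}\label{eq:count}
\int_{\mathcal C^c}\pi(x)\frac{\mathbb I_{E_x}(y)}{\Leb(E_x)}\,dx\le e^{-K}\eta^{-8}\pi(y)\le\frac12\pi(y).
\end{equation}

The eigenvalues of $A(x)A(x)^T$ and $G_\theta(x)$ are bounded away from $0$ and $\infty$ on compact sets, so \eqref{eq:compare} extends to all $x$ after changing the constants. Fix $h>0$. For $x\notin\mathcal C$ and $y\in E_x$, Lemma \ref{lem:land} and \eqref{eq:compare} show that $q(y|x)$ and $q(x|y)$ are both at least $c/\det A(x)$. As $\pi(y)\ge\pi(x)$, this gives $P^\circ(x,\cdot)\ge\varepsilon M(x,\cdot)$ for some $\varepsilon>0$. On $\mathcal C\times\mathcal C$ the density of $P^\circ$ is bounded below. Lemma \ref{lem:flow} now gives (e).
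\end{proof}

\subsection{Examples and higher dimensions}

\begin{proof}[Proof of Proposition \ref{prop:banana}]
Here $\Gamma=\{x_2=x_1^j\}$. By symmetry it suffices to study $\ell(x)$ at $x=(s,s^j)$ as $s\to\infty$.

Suppose $b+j\le4a$. Let $x+v$ be the point of $\Gamma$ with first coordinate $s-s^{1-2a}$. For $t\in[0,1]$ the vertical distance from $x+tv$ to $\Gamma$ is at most $C(1-t)s^{j-4a}$, so
\[
U(x+tv)-U(x)\le-2at+C(1-t)^2+o(1).
\]
This is below $-1$ on a fixed interval ending at $t=1$, which proves (d).

Suppose $b+j>4a$. For any $v$, write $y=x+tv$ and $\psi(t)=y_2-y_1^j$. The coefficient of $t^2$ gives $\|\psi\|\ge cs^{j-2}v_1^2$. If $t\in[0,1]$ and $U(y)\le U(x)-1$, then $|y_1|<s$ and
\[
1+(1+y_1^2)^b\psi(t)^2\le s^{2a}-y_1^{2a}\le2as^{2a-1}|v_1| .
\]
In particular $|v_1|\ge cs^{1-2a}$. For $\epsilon<1/2$, the $t\in[0,1]$ with $|y_1|\le\epsilon s$ have measure at most $4\epsilon$. Any other $t$ with $U(y)\le U(x)-1$ satisfies
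\[
|\psi(t)|/\|\psi\|\le C_\epsilon\,s^{a-b-j+3/2}|v_1|^{-3/2}\le C_\epsilon\,s^{4a-b-j}\to0 .
\]
By (F2), $\limsup\ell(x)\le4\epsilon$. So (c) fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:degree}]
Suppose that $\deg U\le4$ and (c) fails. Let $U_4\ge0$ be the quartic part of $U$. Condition (c) is invariant under rotations, so we may assume that $U_4$ is either positive definite or zero at $(0,1)$.

Take the blow-up from the proof of Proposition \ref{prop:parabola}. Then $f$ is quadratic, $U_4\neq0$, and $U_4(A_nz)\to cw_1^4$. Apply Lemma \ref{lem:near}(iv) to more minimisers of $p$ than $\Gamma$ has unbounded arcs. Along a subsequence we obtain points $y_n,y_n'$, tending to infinity on the same arc $\gamma$, such that $U(y_n)-U(y_n')\to0$ and $U_4(y_n-y_n')$ has a positive limit. So $|y_n-y_n'|\ge c$. With $|\gamma(s)|=s$, the derivative $\gamma'$ is bounded. The mean value theorem and (F4) then give
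\begin{equation}\label{eq:sublinear}
U(\gamma(s))=o(s).
\end{equation}

Hence $U_4$ is not definite, and $U_4=x_1^2g(x)$ for a non-negative quadratic form $g$. If $g$ has no $x_2^2$ term, then $g=cx_1^2$ and $\partial_2U$ has degree at most two. Otherwise the leading form $x_1^2\partial_2g$ of $\partial_2U$ is not a cube. In both cases the linear factors of the leading form of $\partial_2U$ have multiplicity at most two.

By (F5), the arc has a real Laurent parametrisation $\tilde\gamma(t)$ with $|\tilde\gamma(t)|\asymp|t|^m$ and $m\in\{1,2\}$. Since $U(\tilde\gamma(t))\to+\infty$ both as $t\to\infty$ and as $t\to-\infty$, its leading power is even and so at least two. This contradicts \eqref{eq:sublinear}.

The sextic is coercive, as is seen by treating $x_1\le-1$ and $x_1>-1$ separately. Take $x=(s^2,s^3)$ and $y=x+t(s^2v_1,s^3v_2)$. Then
\[
\psi(t):=y_2^2-y_1^3=s^6\{(2v_2-3v_1)t+(v_2^2-3v_1^2)t^2-v_1^3t^3\}.
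\]
One of the coefficients in braces has modulus at least $v_1^2/10$. This is the third if $|v_1|\ge1$. Otherwise, either the first has modulus at least $|v_1|/10$, or $|v_2|\le1.55|v_1|$ and the second suffices.

If $t\in[0,1]$ and $U(y)\le U(x)-1$, then $1+\psi(t)^2\le s^2|v_1|$. So $|\psi(t)|/\|\psi\|\le Cs^{-5}|v_1|^{-3/2}\le Cs^{-2}$, and $\ell(x)\to0$ by (F2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:product}]
(i) Linear maps send segments to segments. The image of a stationary transition therefore satisfies \eqref{eq:pair} and has the planar target as both marginals. These were the only properties used to construct the sets $S$, and their preimages violate \eqref{eq:cond}.

(ii) Necessity follows from (i). For sufficiency, let $P_i$ be the kernel constructed above for the factor $\pi_i$, and use the corresponding block diagonal covariance. Since $1\wedge\prod_i t_i\ge\prod_i(1\wedge t_i)$, we have $P^\circ\ge\bigotimes_iP_i^\circ$.

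The hypotheses of Lemma \ref{lem:flow} bound each $1-r_i$ away from zero. So $J_i=P_i^\circ/(1-r_i)$ is a Markov kernel, reversible for a density comparable to $\pi_i$, and it satisfies \eqref{eq:forms}. Each $J_i$, and hence their tensor product, has norm less than one on mean-zero functions. The tensor product thus satisfies \eqref{eq:forms}, and by comparison so does $P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:3d}]
Suppose some PDRWM is geometrically ergodic. Let $\sigma_i(x)$ be the standard deviation of the $i$th coordinate of its proposal. For large $s$ put
\[
I=[s,s+1/s],\qquad I^+=[s-1/s,s+2/s],\qquad \mu_s=s^{-18}e^{-2\lambda s^2}.
\]
The marginal density of $(x_1,x_2)$ is proportional to $\varrho^{-16}e^{-\lambda V}$, and $V=2x_2^2+u+u^2$ with $u=x_1^2-x_2^2$. Integrating, and using the symmetry in $x_1$ and $x_2$, gives
\[
\pi(x_1,x_2\in I)\ge c\mu_s,\qquad\pi(x_i\in I^+)\le C\mu_s\quad(i=1,2).
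\]
The set $\Omega=\{U\le3\lambda s^2\}$ has $\pi(\Omega^c)\le Ce^{-5\lambda s^2/2}=o(\mu_s)$, because $e^{-U/6}$ is integrable.

Let $S$ be the set where $x_1,x_2\in I$ and $\sigma_1,\sigma_2>s^{-3}$, and let $y$ be proposed from $x\in S$. If $y\in\Omega$, then either $|y_1|\le\sqrt s$ or $|y_3-y_1y_2|\le Cs^{-7}$. The first event has probability $O(s^{-1/2})$, whatever the value of $\sigma_1$. So does the second, by (F6), because $\Var(y_3-y_1y_2)\ge\sigma_1^2\sigma_2^2\ge s^{-12}$. Thus \eqref{eq:cond} gives
\[
c\pi(S)\le Cs^{-1/2}\pi(S)+\pi(\Omega^c),
\]
and $\pi(S)=o(\mu_s)$. For some $i\in\{1,2\}$ we therefore have $\pi(x_i\in I,\ \sigma_i\le s^{-3})\ge c\mu_s$.

Let $\phi$ equal one on $I$ and zero off $I^+$. Let $\chi$ equal one below $-3\log s$ and zero above $-2\log s$. Interpolate both linearly, and set $g(x)=\phi(x_i)\chi(\log\sigma_i(x))$. Then $\Var_\pi(g)\ge c\mu_s$. For a stationary transition with $X\ne Y$, write $\Delta=|Y_i-X_i|$, which is almost surely positive. We have
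\[
|g(X)-g(Y)|\le s\Delta\,\mathbb I\{\sigma_i(X)\le s^{-2}\}+\frac{\mathbb I\{Y_i\in I^+\}}{\log s}\left(\Big|\log\frac{\Delta}{\sigma_i(X)}\Big|+\Big|\log\frac{\Delta}{\sigma_i(Y)}\Big|\right).
\]
By reversibility, $\E_-(g)\le\mathbb E[\{g(X)-g(Y)\}^2;X_i\in I^+]$. Accepted moves are dominated by the proposal, so with $\xi$ standard normal
\[
\mathbb E\big[\log^2(\Delta/\sigma_i(X));\ X\ne Y,\ X_i\in I^+\big]\le C\mu_s\,\mathbb E[\log^2|\xi|].
\]
By reversibility the same bound holds with $X$ and $Y$ exchanged. Hence $\E_-(g)\le C\mu_s\{s^{-2}+(\log s)^{-2}\}$, which contradicts the first inequality in \eqref{eq:forms} as $s\to\infty$.

For the second claim, put $\tau=(1+\zeta^2)^{1/2}$. Let $A_1(x)$ have columns
\[
\varrho^{-1}(1,0,x_2)^T,\qquad\varrho^{-16}(0,1,x_1)^T,\qquad\tau\varrho^{-16}(0,0,1)^T,
\]
and define $A_2(x)$ by exchanging the vectors $(1,0,x_2)$ and $(0,1,x_1)$. Let $P_i$ be the PDRWM with covariance $A_iA_i^T$.

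At $x$, choose $i\in\{1,2\}$ to maximise $|\partial_iV|$. Let $M(x,\cdot)$ be the law of $y=x+A_i(x)z$, with $z$ uniform on the box
\[
-\mathrm{sgn}(\partial_iV)\,z_1\in[\epsilon,2\epsilon],\qquad|z_2|\le\epsilon^2,\qquad-\mathrm{sgn}(\zeta)\,z_3\in[1/4,1/2].
\]
Here $\mathrm{sgn}(0)=1$ and $\epsilon$ is a small absolute constant. Direct calculation gives $\varrho(y)/\varrho(x)=1+O(\epsilon)$ and
\[
\zeta(y)=\{\varrho(y)/\varrho(x)\}^{16}\{\zeta(x)+\tau(x)z_3-z_1z_2/\varrho(x)\}.
\]
So $\zeta(y)^2\le\frac34\zeta(x)^2+C$ and $\tau(y)\asymp\tau(x)$. The matrix $A_i(x)^{-1}A_i(y)$ is triangular, with bounded entries and with diagonal bounded away from zero. None of these constants depends on $\lambda$.

Since $x_1\partial_1V+x_2\partial_2V\ge2(x_1^2+x_2^2)$, we have $|\partial_iV|\ge\varrho$ when $\varrho\ge2$. Also $\|\nabla^2V\|\le C\varrho^2$. By Taylor's theorem, $V(y)-V(x)\le-\epsilon/2$ when $\varrho(x)\ge2$, and $V(y)-V(x)\le1$ otherwise. On $\{\varrho<2\}$ we have $|\zeta(x)|\to\infty$ as $|x|\to\infty$. So for all remote $x$,
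\[
U(y)\le U(x)-K,\qquad K=\lambda\epsilon/2-C .
\]

The count in \eqref{eq:count}, applied to each $i$, gives $\int_{\mathcal C^c}\pi(dx)M(x,\cdot)\le Ce^{-K}\pi(\cdot)$ for a large ball $\mathcal C$, with $C$ independent of $\lambda$. As before, $P_i^\circ(x,\cdot)\ge\varepsilon M(x,\cdot)$ for $x\notin\mathcal C$ and the chosen $i$, once $K\geq0$. For large $\lambda$, Lemma \ref{lem:flow} therefore applies to $(P_1+P_2)/2$. Finally, when $K\ge1$ the $i$th proposal gives mass at least $\varepsilon$ to $\{U\le U(x)-1\}$. It is unaimed with $\kappa=3$, so $\ell(x)\ge\varepsilon/3$.
\end{proof}

\section{Needed facts about polynomials and semialgebraic sets}
\label{app:facts}

For a polynomial in one or two variables, $\|\cdot\|$ denotes its maximum modulus on $[-1,1]$ or on $\D$. In (F1) and (F2) the degree is at most $k$ and the constants depend only on $k$. For the semialgebraic facts see \cite{BCR98}, and for branches of curves see \cite{W50}.

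\begin{enumerate}
\item[(F1)] The norm $\|p\|$ is comparable to the largest modulus of a coefficient. Hence $|p|+|\nabla p|\le CR^k\|p\|$ on the ball of radius $R\ge1$. If $p(0)=0$, then also $\|p(R\,\cdot)\|\ge cR\|p\|$.

\item[(F2)] (Remez; see \cite{BE95}.) A non-zero polynomial $\psi$ in one variable satisfies
\[
\Leb\{t\in[0,1]:|\psi(t)|\le\epsilon\|\psi\|\}\le C\epsilon^{1/k}.
\]

\item[(F3)] (Tarski--Seidenberg and semialgebraic choice.) A set defined from polynomial inequalities by finitely many Boolean operations and real quantifiers is semialgebraic. A semialgebraic family of non-empty sets has a semialgebraic, and hence Borel, selection.

\item[(F4)] A semialgebraic function $\phi(s)$ is smooth for large $s$. Unless it is eventually zero, it has a Puiseux expansion at infinity with leading term a non-zero multiple of $s^a$, $a\in\mathbb Q$, and the expansion can be differentiated term by term. So $\phi'/\phi=a/s+o(1/s)$, and $\phi'=o(1/s)$ if $\phi$ is bounded.

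If $\phi(\delta,s)$ is jointly semialgebraic, only finitely many exponents $a$ occur. Indeed $F(\delta,s,\phi)=0$ for a non-zero polynomial $F$. For all but finitely many $\delta$, two of its monomials $s^i\phi^j$ must then have the same order of growth.

\item[(F5)] Outside a large disc, the real zero set of a non-zero polynomial in two variables is a finite union of semialgebraic arcs $\gamma(s)$ with $|\gamma(s)|=s$. Each arc is also traced, as $t\to+\infty$, by a pair of real Laurent series $\tilde\gamma(t)$ that converge for large $|t|$, with $|\tilde\gamma(t)|\asymp|t|^m$. The integer $m\ge1$ is the intersection multiplicity of the branch with the line at infinity. It is therefore at most the multiplicity of the corresponding linear factor of the leading form.

\item[(F6)] (Carbery \& Wright \cite{CW01}.) If $g$ is a non-zero polynomial of degree at most two in a Gaussian vector, then $\mathbb P[|g|\le\epsilon(\mathbb Eg^2)^{1/2}]\le C\epsilon^{1/2}$ for an absolute constant $C$.
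\end{enumerate}

\end{document}
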